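# Paradoxical Conclusions from Omitted Label Contexts Fuse into True Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study that sees only some of the outcome labels, and adjusts for covariates as usual, generally reports the wrong causal effect. We determine which networks of such conclusions can come from one population, and how accurately they reveal the true effect. Up to closure, the networks are exactly the results of elections in which a voter takes part only when her own label is on the ballot. For two-label studies, this gives a complete consistency test and sharp bounds on the true effect. With $n$ labels and $N$ noisy studies, each keeping at most $k$ labels ($k/n$ bounded away from 1), the true effect can be recovered if and only if $k\gg\sqrt n$ and $\log N\gg n/k$. When each study keeps at most a fixed fraction $\lambda$ of many labels, the minimax error has order $N^{-\gamma}(\log N)^{\gamma-1/2}$, where $\gamma=\frac1\pi\arcsin\frac{\lambda}{2-\lambda}$.

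## 1 Introduction

Specialized studies enroll people with particular diagnoses, and they usually release an estimate instead of their data. Anyone who combines these studies must work with conclusions that are each biased in a different way. We ask what such a collection says about the population behind it.

**Omitted Label Contexts.** Mazaheri, Jain, Cook and Bruck (2025) call a restriction to a subset of the outcome labels an *omitted label context*. It is a form of selection bias under which the causal effect cannot be recovered from the selected data (Bareinboim and Tian, 2015). They show that a backdoor adjustment inside a context can reverse the sign of an effect, and that conclusions from different contexts can form cycles.

Building on Mazaheri, Jain and Bruck (2021), they describe networks of two-label conclusions by the linear ordering polytope, assuming that every context has the same covariate distribution. They propose using such networks to detect inconsistent studies, to bound missing ones, and to extend results to the whole population. We solve these three problems without that assumption.

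**Choice Models.** The closest work on recovery concerns rankings. Chierichetti et al. (2024) prove that choices from slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict choices from all slates of $n$ items to constant accuracy. This threshold goes back to the approximate inclusion–exclusion of Linial and Nisan (1990), who also consider inexact inputs. The error scale $e^{-\Theta(k^2/n)}$ is due to Kahn et al. (1996) and Buhrman et al. (1999). Gao and Gao (2026) bound the number of exact intersection queries needed when their size is unrestricted. In these problems every observation averages over the same population. An omitted label context changes the population as well as the choices.

**Extrapolation.** Our estimator varies the amount of omission and extrapolates to none, as Cook and Stefanski (1994) do for measurement error. Bounded analytic functions have been used to construct hard instances for population recovery (De et al., 2017; Polyanskiy et al., 2017; see also Borwein et al., 1999), and we follow that approach. Brown and Grabovsky (2024) obtain the stability exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating completely monotone functions from $[0,1]$ to $x_0$. Our exponent comes from the same conformal geometry, with $x_0=(2-\lambda)/\lambda$.

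### 1.1 Summary

**Contributions.**

1. We characterize all networks of backdoor conclusions, for contexts of every size (Theorem 1).
2. For two-label contexts with given margins, no study constrains any other. Sharp bounds on the true effect come from a linear program of size $O(n^2)$ (Theorem 2).
3. Under overlap $\eta$, every pattern of two-label effects occurs up to magnitude $\Theta(\min\{1,(\eta n)^{-1/2}\})$, and this order is optimal (Theorem 3).
4. Our main result determines when erroneous conclusions can be fused into the true effect. It gives the minimax rate up to a constant factor when there are many labels (Theorem 4). An explicit non-adaptive design attains the rate, and the lower bounds hold against all adaptive designs.

**Outline.** Section 2 gives an example outside the linear ordering polytope. Section 3 identifies networks with elections. Section 4 treats two-label contexts, and Section 5 treats recovery. Section 6 discusses consequences and limitations.

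**Notation.**

- The label $Y$ takes values in $\mathcal Y=\{1,\dots,n\}$, with $n\ge3$. The treatment $T$ is binary. The covariate $X$ takes countably many values, called *strata*.
- A *population* is a table $m_t(x,i)=\Pr(T=t,X=x,Y=i)$. Each cell $(x,i)$ is empty in both arms or in neither. We put $m=m_0+m_1$, and a set in place of $i$ denotes a sum.
- The *margins* $\mu^t_i=\Pr(T=t,Y=i)$ are positive. We write $p_i=\mu_i^0+\mu_i^1$ and $p_S=\sum_{i\in S}p_i$.
- A population has *$\eta$-overlap* if $\Pr(T=1\mid x,i)\in[\eta,1-\eta]$ in every nonempty cell. The usual overlap condition then holds in every context.
- The letters $c,C$ denote positive constants that may change between lines. Logarithms are natural.

## 2 A Cycle Beyond Condorcet's

A *context* is a nonempty set $S\subseteq\mathcal Y$. A study that applies the backdoor adjustment to the people with $Y\in S$ reaches the *conclusions*

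$$\theta^t_S(i)=\sum_x\Pr(x\mid Y\in S)\,\Pr(Y=i\mid x,t,Y\in S).$$

Sums omit strata that are absent from the context. For $i\in S$, this can be rewritten as

$$p_S\,\theta^t_S(i)=\sum_x m(x,S)\frac{m_t(x,i)}{m_t(x,S)}=\mu^t_i+\sum_x m_{1-t}(x,S)\frac{m_t(x,i)}{m_t(x,S)}.\tag{1}$$

The *network* of a population is the list of all its conclusions. We assume that $X$ is a valid adjustment set in the full population, so $\theta^t:=\theta^t_{\mathcal Y}$ is the true distribution of $Y$ under $\mathrm{do}(t)$.

Consider the following counts. Each entry is (treated, untreated).

| | label 1 | label 2 | label 3 |
|---|---|---|---|
| $x_1$ | (1, 39) | (9, 1) | (0, 0) |
| $x_2$ | (0, 0) | (1, 39) | (9, 1) |
| $x_3$ | (9, 1) | (0, 0) | (1, 39) |

The context $\{1,2\}$ gives the strata weights $0.5$, $0.4$ and $0.1$. Therefore

$$\theta^1_{\{1,2\}}(2)=0.5\cdot0.9+0.4\cdot1+0.1\cdot0=0.85.$$

By symmetry, label 3 beats label 2 and label 1 beats label 3 with the same weight. The cycle sums to $2.55$, whereas a three-cycle in the linear ordering polytope sums to at most $2$. All three studies have exact data from one population, in which every true effect is zero.

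This does not contradict Mazaheri et al. (2025), because the covariate distribution here depends on the context. Such dependence is the typical case.

**Observation 1.** *All two-label contexts have the same covariate distribution if and only if $X$ and $Y$ are independent.*

Indeed, if $q$ is the common distribution, the vectors $v_i=m(\cdot,i)-p_iq$ satisfy $v_i+v_j=0$ for all $i\ne j$. Any three labels then force $v_i=0$. The converse is immediate.

## 3 Contexts as Elections

For a ranking of $\mathcal Y$, let $\mathrm{top}(S)$ be its highest label in $S$.

**Definition 1 (Election).** Fix the margins. An *election* consists of a distribution $\nu^t_j$ on rankings for each arm $t$ and label $j$. Its network is given by

$$p_S\,\theta^t_S(i)=\mu^t_i+\sum_{j\in S}\mu^{1-t}_j\,\nu^t_j\big(\mathrm{top}(S)=i\big),\qquad i\in S.\tag{2}$$

Think of each person as a voter whose *home* is her observed label. She votes only if her home is in $S$. If she received treatment $t$, she ranks her home first. Otherwise her ranking is unrestricted.

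**Theorem 1.** *For any margins, the closure of the set of networks of populations is the polytope of networks of elections.*

The networks of elections are an affine image of a product of simplices, so they form a polytope. We prove the two inclusions separately.

### 3.1 Every Population Holds an Election

**Lemma 1.** *The network of a population is the network of an election with the same margins.*

*Proof.* We use the classical representation of proportional choice by random rankings (Block and Marschak, 1960). To sample from $\nu^t_j$, draw $x$ from $\Pr(x\mid T=1-t,Y=j)$. Give each label $i$ an independent exponential clock of rate $m_t(x,i)$. Rank the labels in the order their clocks ring, with zero rates last.

If $j\in S$, then $m_t(x,S)>0$, and $\mathrm{top}(S)=i$ with probability $m_t(x,i)/m_t(x,S)$. Substituting this into (2) gives (1). ∎

### 3.2 Populations Approximate Every Election

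**Lemma 2.** *The network of an election is a limit of networks of populations with the same margins.*

*Proof.* Create a stratum $x=(t,j,\sigma)$ for each arm, label and ranking. With positions numbered from 1, set

$$m_t(x,i)=\varepsilon^{\text{position of }i\text{ in }\sigma},\qquad m_{1-t}(x,i)=\varepsilon+\mathbf 1[i=j]\,\mu^{1-t}_j\nu^t_j(\sigma).$$

As $\varepsilon\to0$, the total for each arm and label tends to the prescribed margin. Rescale these $2n$ columns, by factors tending to 1, so that the margins are exact.

In the last sum of (1) for arm $t$, the contribution of this stratum tends to

$$\mathbf 1[j\in S]\;\mu^{1-t}_j\nu^t_j(\sigma)\;\mathbf 1[\mathrm{top}_\sigma(S)=i].$$

Its contribution for the other arm is at most $m_t(x,S)$, which tends to 0. Summing over strata gives (2). ∎

## 4 Networks of Two-Label Contexts

Call a partial network *consistent* with given margins if it extends to a point of the polytope in Theorem 1. Equation (2) does not link the two arms, so they can be treated separately.

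### 4.1 Consistency Can Be Checked One Study at a Time

Fix an arm $t$ and a graph whose edges are the studied pairs. For proposed conclusions that sum to 1 on each edge, write

$$\beta_i=\mu_i^{1-t},\qquad d_{ij}=(p_i+p_j)\,\theta^t_{\{i,j\}}(i)-p_i=-d_{ji}.$$

**Theorem 2.**

*(a) The conclusions are consistent if and only if $-\beta_i\le d_{ij}\le\beta_j$ on every edge.*

*(b) They are consistent together with a proposed true distribution $\theta^t$ if and only if there are numbers $U_{ji}\ge0$ for $j\ne i$, with row sums $O_j=\sum_{i\ne j}U_{ji}$, such that*

$$O_j\le\beta_j,\qquad \theta^t(i)=p_i-O_i+\sum_{j\ne i}U_{ji},\qquad U_{ji}\le d_{ij}+O_i.$$

*The first two conditions range over all labels, and the last over both orientations of every edge.*

*Proof.* Given an election, let $V_{ji}=\beta_j\nu^t_j(i\text{ is above }j)$. Equation (2) says that $d_{ij}=V_{ji}-V_{ij}$. Every array with $V_{ji}\in[0,\beta_j]$ occurs, because a voter with home $j$ can place each $i$ above $j$ independently with probability $V_{ji}/\beta_j$. This proves (a).

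For (b), let $U_{ji}=\beta_j\nu^t_j(\mathrm{top}(\mathcal Y)=i)$. Then $O_j\le\beta_j$, and (2) gives the formula for $\theta^t$. Also $U_{ji}\le V_{ji}\le O_j$, so $d_{ij}\ge U_{ji}-O_i$.

Conversely, the edge conditions say that $U_{ji}-O_i\le d_{ij}\le O_j-U_{ij}$. We can therefore choose $V_{ji}\in[U_{ji},O_j]$ for all $j\ne i$ so that $V_{ji}-V_{ij}=d_{ij}$ on every edge.

Let a voter with home $j$ take $l\ne j$ as her first choice with probability $U_{jl}/\beta_j$, and take $j$ otherwise. If her first choice is $l\neq j$, she places each $i\notin\{j,l\}$ between $l$ and $j$ with probability $(V_{ji}-U_{ji})/(O_j-U_{ji})$, reading $0/0$ as 0. She places the rest below $j$. This election realizes both $U$ and $V$. ∎

The inequalities in (a) are the bounds of Manski (1990), applied inside a single context. Given the margins, the other two-label studies therefore cannot narrow the range of a missing one.

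Let $\tau_{ij}=\theta^1_{\{i,j\}}(i)-\theta^0_{\{i,j\}}(i)$ be the reported effect. With uniform margins, each conclusion ranges freely over $[1/4,3/4]$. Hence every antisymmetric array of effects with entries in $[-1/2,1/2]$ is consistent, for every $n$.

This tractability ends at three labels. Take uniform margins and an oriented graph with arc set $\mathcal E$ on $\{2,\dots,n\}$. Maximize $6\sum_{(i,j)\in\mathcal E}\theta^1_{\{1,i,j\}}(i)$ using (2). The constant terms contribute $|\mathcal E|$. Voters with any home other than 1 can agree with all arcs at their home, contributing $2|\mathcal E|$ in total. Voters with home 1 contribute the size of a maximum acyclic subgraph. Linear optimization over three-label networks is thus NP-hard.

### 4.2 Overlap Sets the Size of the Paradox

Lemma 2 uses extreme propensities. To measure their role, let $\rho(n,\eta)$ be the supremum of those $\rho$ for which every antisymmetric array with entries in $[-\rho,\rho]$ equals $(\tau_{ij})$ for some population with $\eta$-overlap.

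**Theorem 3.** *For $0<\eta\le1/3$, we have $\rho(n,\eta)=\Theta(\min\{1,(\eta n)^{-1/2}\})$.*

For ordinary ranked voting, the corresponding margin is $\Theta(n^{-1/2})$ (Alon, 2002). Fixed overlap gives the same order, while overlap $1/n$ already permits a constant margin.

*Proof.* Write $a_i=m_1(x,i)$ and $b_i=m_0(x,i)$. By (1),

$$(p_i+p_j)\tau_{ij}=\sum_x(a_ib_j-a_jb_i)\Big(\frac1{a_i+a_j}+\frac1{b_i+b_j}\Big).\tag{3}$$

*Lower bound.* Let $A$ be antisymmetric with off-diagonal entries $\pm1$, and put $K=(1-\eta)/\eta$. A stratum is a vector $\xi\in\{0,\pm1\}^n$ of independent symmetric entries with $\Pr(\xi_i\ne0)=\eta$. Give label $j$ the following counts, multiplied by the probability of $\xi$:

- $(K,1)$ if $\xi_j=1$, and $(1,K)$ if $\xi_j=-1$;
- $(1,1)$ if $\xi_j=0$ and $\sum_i\xi_iA_{ij}>0$;
- $(0,0)$ otherwise.

This table has $\eta$-overlap. Its margins do not depend on the label or on $A$, and each label has total count at most 3. We need not normalize, since (3) is homogeneous.

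In (3), the strata with $\xi_i,\xi_j$ both nonzero cancel, and those with both zero contribute nothing. The rest sum to

$$A_{ij}\,\eta(1-\eta)(K-1)\Big(\frac1{K+1}+\frac12\Big)\Pr(Z\in\{0,1\}),$$

where $Z$ is a sum of $n-2$ independent copies of $\xi_1$. We have $\eta(K-1)\ge1/3$ and

$$\Pr(Z=0)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\eta+\eta\cos\phi)^{n-2}d\phi\ge \frac c{\sqrt{1+\eta n}}.$$

So $\tau=\rho A$ for some $\rho\ge c/\sqrt{1+\eta n}$ that does not depend on $A$. Mixing these populations on disjoint strata fills the cube.

*Upper bound.* On strata $x$ and times $s,s'>0$, define $u_i=a_ie^{-sa_i-s'p_i}$ and $v_j=b_je^{-sa_j-s'p_j}$. Summing over $x$ and integrating over both times gives

$$\langle u_i,v_j\rangle=\frac1{p_i+p_j}\sum_x\frac{a_ib_j}{a_i+a_j},\qquad\|u_i\|^2\le\frac14,\qquad\|v_j\|^2\le\frac1{4\eta}.$$

By (3), $\tau_{ij}$ is a signed sum of four such terms, obtained by exchanging $i$ with $j$ and $a$ with $b$. Hence $\sum_{i,j}A_{ij}\tau_{ij}\le n\|A\|/\sqrt\eta$, where $\|A\|$ is the operator norm.

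Take a skew-Hadamard matrix whose order is a power of two in $[n,2n)$, remove its diagonal, and let $A$ be an $n\times n$ principal submatrix. Then $\|A\|\le\sqrt{2n}$. Realizing $\tau=\rho A$ requires $\rho(n-1)\le\sqrt{2n/\eta}$. Also $\rho\le1$. ∎

## 5 Recovering the True Effect

We now allow larger contexts and account for sampling error. The target is the true effect on label 1, namely $\tau=\theta^1(1)-\theta^0(1)$.

**Definition 2 (Fusion Risk).** An analyst knows the margins and commissions at most $N$ studies, each in a context of at most $k$ labels. The contexts may be chosen randomly and adaptively. A study in context $S$ reports $\theta^0_S(1)$ and $\theta^1_S(1)$, each with independent standard normal noise. The *fusion risk* is

$$R=\inf_{\text{analysts}}\ \sup_{\text{populations}}\ \mathbb E|\hat\tau-\tau|.$$

We write $R^\circ$ for the same risk over populations with $1/3$-overlap.

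Fix $\lambda_0<1$. From here on, constants depend only on $\lambda_0$. Define

$$\gamma(\lambda)=\frac1\pi\arcsin\frac\lambda{2-\lambda},\qquad\text{so that}\quad\frac\lambda{2\pi}\le\gamma(\lambda)\le\frac\lambda2.$$

**Theorem 4.** *Let $2\le k\le\lambda_0n$ and $N\ge2$. Put $\lambda=k/n$, $\gamma=\gamma(\lambda)$, $M=1+\lambda\log N$ and $\Gamma=\lambda\min\{k,\log N\}$.*

*(a) For all such parameters,*

$$ce^{-C\Gamma}\le R^\circ\le R\le Ce^{-c\Gamma}.$$

*In particular, either risk tends to zero if and only if $k^2/n\to\infty$ and $(k/n)\log N\to\infty$.*

*(b) If $n\ge\log^3N$, then*

$$cN^{-\gamma}M^{\gamma-1/2}\le R\le CN^{-\gamma}M^{\gamma-1/2},\qquad R^\circ\ge cR/M^2.$$

*(c) There are two populations with $1/3$-overlap and equal margins whose true effects differ by at least $ce^{-Ck^2/n}$, although all their conclusions agree exactly in every context of at most $k$ labels.*

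For example, studies that each omit a third of the labels achieve the rate $N^{-1/6}(\log N)^{-1/3}$, and no method improves on it. Strong overlap changes neither the threshold nor the exponent.

### 5.1 Random Omission Can Be Extrapolated Away

Omit each label independently with probability $z$, and let $S$ be the set that remains. Interpreting the empty set as contributing zero, define

$$\Phi^t(z)=\mathbb E\big[p_S\,\theta^t_S(1)\big].$$

Then $\Phi^t(0)=\theta^t(1)$ is the truth. The election representation shows that this polynomial stays under control however many labels there are.

**Lemma 3.** *The absolute values of the coefficients of $\Phi^t$ sum to at most 4.*

*Proof.* By Lemma 1, $p_S\theta^t_S(1)$ is the probability that a random voter has her home in $S$ and has $\mathrm{top}(S)=1$. Suppose she ranks $r$ labels above label 1. Over the choice of $S$, this event has probability

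- $(1-z)z^r$ if her home is 1;
- $(1-z)^2z^r$ if her home is ranked below 1;
- $0$ if her home is ranked above 1.

So $\Phi^t$ is a convex combination of these polynomials. ∎

It remains to find the value at zero from values at large $z$. The following lemma is proved in Appendix A, which gives explicit nodes and weights.

**Lemma 4.** *Let $0<\alpha\le\lambda_0$, $Q\ge e^\pi$ and $M_Q=1+\alpha\log Q$. There are nodes $z_l\in(1-\alpha,1)$ and real weights $w_l$, for $l\ge0$, with*

$$W:=\sum_l|w_l|\le CQ^{1/2-\gamma(\alpha)}.$$

*Their errors $e_r=\mathbf 1[r=0]-\sum_lw_lz_l^r$ satisfy*

$$\sup_{r\ge0}|e_r|\le CQ^{-\gamma(\alpha)}M_Q^{-1/2},\qquad\sum_{r\ge0}|e_r|\le CQ^{-\gamma(\alpha)}M_Q^{1/2}.$$

*Proof of the upper bounds in Theorem 4.* Repeat the following independently $N$ times and average the recorded values.

1. Draw $l$ with probability $|w_l|/W$.
2. Form $S$ by omitting each label with probability $z_l$.
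3. If $1\le|S|\le k$, commission the study and record $W\,\mathrm{sgn}(w_l)\,p_S$ times its reported effect. Otherwise record zero.

Without the size restriction, the mean would be $\sum_lw_l(\Phi^1-\Phi^0)(z_l)$. By Lemma 3, this is within $8\sup_r|e_r|$ of $\tau$. The restriction changes the mean by at most $Wq$, where $q=\Pr(\mathrm{Bin}(n,\alpha)>k)$. Each recorded value has second moment at most $3W^2$. Therefore

$$R\le CQ^{-\gamma(\alpha)}\Big(M_Q^{-1/2}+q\sqrt Q+\sqrt{Q/N}\Big).\tag{4}$$

For (a), take $\alpha=\lambda/2$ and $\log Q=\frac13\min\{k,\log N\}$. If $Q<e^\pi$, the bound $R\le1$ suffices. Otherwise Chernoff's inequality gives $q\le e^{-k/6}$. The bracket in (4) is then at most 3, so $R\le Ce^{-\Gamma/(12\pi)}$.

For (b), the bound $R\le1$ again suffices if $\lambda\log N<2$ or $N$ is bounded by a constant. Otherwise take $\alpha=\lambda-1/\log N\ge\lambda/2$ and $Q=N/M\ge\max\{\sqrt N,e^\pi\}$. Then $M_Q\ge M/4$, and Hoeffding's inequality gives

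$$q\le e^{-2n/\log^2N}\le N^{-2}.$$

Since $\gamma(\cdot)$ is Lipschitz on $[0,\lambda_0]$, we have $Q^{-\gamma(\alpha)}\le CQ^{-\gamma}$. Now (4) gives $R\le C(N/M)^{-\gamma}M^{-1/2}$. ∎

The proof uses only that the reports are unbiased with bounded variance. Knowledge of the margins can also be dropped: replace $p_S$ by the indicator that an independently sampled population label lies in $S$.

The same design estimates the effect on any score $\varphi(Y)\in[0,1]$, if the studies report their effects on that score. In the proof of Lemma 3, each rank $r$ then appears at most once per voter, so every coefficient has absolute value at most 4. Using the bound on $\sum_r|e_r|$ preserves the upper bound in (a) and costs a factor $M$ in (b).

### 5.2 No Analyst Can Do Better

We turn a bounded analytic function into two populations that are hard to tell apart. For $S\ni1$, let

$$z_S=\frac{n-|S|}{n-1}.$$

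This is the probability that a uniform draw from $\{2,\dots,n\}$ misses $S$. Note that $z_{\mathcal Y}=0$, and that $z_S\ge1-\lambda$ when $|S|\le k$.

**Lemma 5.** *Let $\Lambda\ge1$. Let $B$ be analytic on $\{\mathrm{Re}\,\zeta>-1/\Lambda\}$, bounded by 1 there, and real on the real axis. Put*

$$F(z)=(1-z)^6B\Big(\frac{1+z}{1-z}\Big),\qquad F(1)=0.$$

*The following holds for a pair of elections with $a=1/2$, and for a pair of populations having $1/3$-overlap with $a=5/2$.*

*The two members of the pair have equal margins. For every $S\ni1$, their values of $\theta^t_S(1)$ agree in one arm and differ by $\kappa_SF(z_S)$ in the other, where $c\Lambda^{-a}\le\kappa_S\le\Lambda^{-a}$.*

*Both populations are invariant under permutations of the labels $2,\dots,n$.*

*Proof.* Cauchy's estimates give $|B^{(j)}|\le j!\Lambda^j$ on the right half-plane. By the chain rule, $|F^{(j)}|\le C\Lambda^j$ on the unit disc for $j\le3$.

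Write $F=\sum_rF_rz^r$, with real coefficients. Parseval's identity for $F$ and $F'''$ gives $\sum_r(1+r/\Lambda)^6F_r^2\le C$. By Cauchy–Schwarz,

$$\sum_r(1+r/\Lambda)^2|F_r|\le C\sqrt\Lambda.\tag{5}$$

Both $F$ and $F'$ tend to zero at 1, so $\sum_rF_r=\sum_rrF_r=0$.

*The elections.* Take $\kappa=c\Lambda^{-1/2}$, with $c\le1$ small enough that $\kappa\sum_r|F_r|\le1$. Let $\omega^+$ and $\omega^-$ be the positive and negative parts of $(\kappa F_r)$, each completed to a probability distribution by adding mass at $r=1$. Then $\omega^+_r-\omega^-_r=\kappa F_r$.

Use uniform margins, and uniform rankings in arm 0. For every home in arm 1, draw $r\sim\omega^\pm$ and then draw $r$ labels from $\{2,\dots,n\}$ *with replacement*. Rank exactly the drawn labels above label 1. By (2),

$$\theta^1_S(1)=\frac1{2|S|}+\frac12\sum_r\omega^\pm_rz_S^r.$$

The two elections differ by $\kappa F(z_S)/2$, as required.

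*The populations.* Set $G_r=(r+1)(F_r-F_{r+1})$. By (5), $\sum_r(1+r)|G_r|\le C\Lambda^{5/2}$. Summation by parts gives

$$\sum_rG_r=\sum_rF_r=0,\qquad \sum_rrG_r=2\sum_rrF_r=0.$$

Take $\kappa=c\Lambda^{-5/2}$, with $c\le1$ small enough that $\kappa\sum_r(1+r)|G_r|\le1$. Form $\omega^\pm$ from $(\kappa G_r)$ as before. These distributions have a common mean $\bar r\in[1/2,2]$.

A stratum consists of a type, a number $r$, and a sequence of $r$ draws from $\{2,\dots,n\}$. Each draw adds counts to the drawn label, as shown below. All counts in the stratum are then multiplied by its weight.

| Type | Weight | Counts for label 1 | Counts per draw |
|---|---|---|---|
| I | $2\omega^\pm_r(n-1)^{-r}$ | (2, 1) | (1, 1) |
| II | $\omega^\mp_r(n-1)^{-r}$ | (2, 2) | (1, 2) |

Both tables have total $Z=10+7\bar r$, by which we normalize. They have equal positive margins, $1/3$-overlap and the stated symmetry.

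Suppose $\ell$ of the draws lie in $S$. By (1), the stratum's contribution to $Zp_S\theta^t_S(1)$, before weighting, is as follows.

| Type | Arm 1 | Arm 0 |
|---|---|---|
| I | $4-\frac2{2+\ell}$ | $2+\frac1{1+\ell}$ |
| II | $6-\frac4{2+\ell}$ | $3+\frac1{1+\ell}$ |

The difference between the two populations is twice the first row minus the second, averaged over $\ell\sim\mathrm{Bin}(r,1-z_S)$ and summed against $\kappa G_r$. In arm 1 this is $2\kappa\sum_rG_r=0$. In arm 0 it is

$$\kappa\sum_rG_r\,\mathbb E\Big[1+\frac1{1+\ell}\Big]=\kappa\sum_rG_r\frac{1+z_S+\dots+z_S^r}{r+1}=\kappa F(z_S).$$

Finally, $10\le Zp_S\le24$, so $\kappa_S=\kappa/(Zp_S)$ has the required size. ∎

*Proof of the lower bounds in Theorem 4.* Suppose that

$$|F(z_S)|\le\sqrt{\Lambda/N}\quad\text{whenever }1\in S\text{ and }|S|\le k.\tag{6}$$

For either pair in Lemma 5, each study contributes at most $1/(2N)$ to the Kullback–Leibler divergence. Studies that omit label 1 contribute nothing. By the chain rule and Pinsker's inequality, the two distributions of any adaptive transcript are within total variation $1/2$.

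Le Cam's two-point bound then gives a risk of at least one quarter of the gap between the true effects. For the elections, we apply this bound to the populations of Lemma 2 and pass to the limit. Since $F(0)=B(1)$, we obtain

$$R\ge c|B(1)|\Lambda^{-1/2},\qquad R^\circ\ge c|B(1)|\Lambda^{-5/2}.\tag{7}$$

We use two choices of $B$.

*Too few studies.* Put $\Lambda=M$, $Q=N/M\ge1$, $L=(\log Q)/\pi$ and $h=\lambda/(2-\lambda)$. Define

$$B(\zeta)=\frac{\cos(Ls)}{2\sqrt Q},\qquad\text{where }\cosh s=h\zeta,\quad|\mathrm{Im}\,s|<\pi.$$

Since $\cos(Ls)$ is even in $s$, this is analytic off $(-\infty,-1/h]$. It is real on the rest of the real axis.

If $\mathrm{Re}\,\zeta>-1/M$, then $\cos(\mathrm{Im}\,s)>-h/M$, so $|\mathrm{Im}\,s|\le\frac\pi2(1+h/M)$. Because $h\log Q\le M$, we get $|\cos(Ls)|\le\sqrt{eQ}$, and hence $|B|\le1$.

For $z\in[1-\lambda,1)$, we have $(1+z)/(1-z)\ge1/h$. There $s$ is real, which proves (6). At $\zeta=1$,

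$$B(1)=\frac{\cosh(L\arccos h)}{2\sqrt Q}\ge\frac14Q^{-\gamma}.$$

Now (7) gives both lower bounds in (b). It also gives $R^\circ\ge ce^{-3\lambda\log N}$ for every $n$.

*Contexts that are too small.* For $1\le j<k$, put $z_j=1-j/(n-1)$ and $v_j=(1-z_j)/(1+z_j)$. Then $\sum_jv_j\le k^2/(2n)$. Take $\Lambda=2+k^2/n$ and

$$B(\zeta)=e^{-2}\prod_{j=1}^{k-1}\frac{1-v_j\zeta}{1+v_j\zeta}.$$

On $\mathrm{Re}\,\zeta>-1/\Lambda$, the $j$th factor has modulus at most $(1+v_j/\Lambda)/(1-v_j/\Lambda)\le e^{4v_j/\Lambda}$. Thus $|B|\le1$.

By construction, $F(z_S)=0$ whenever $1\in S$ and $|S|\le k$. Since $z_j\ge1-\lambda_0$,

$$B(1)=e^{-2}\prod_jz_j\ge\exp\Big(-2-\frac{k^2}{2n(1-\lambda_0)}\Big).$$

So (7) gives $R^\circ\ge ce^{-Ck^2/n}$, which completes (a).

The same two populations prove (c). Their conclusions about label 1 agree in every context of at most $k$ labels. By symmetry, the other labels in the context share the remaining probability equally. ∎

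## 6 Discussion

Cycles among two-label studies are weak evidence that a study is faulty. Given the margins, any conclusions within the single-study bounds can be approximated by one population. A test that compares such studies therefore needs a further assumption, and Theorem 3 measures how much overlap supplies.

Larger contexts behave differently. Above the $\sqrt n$ threshold, a signed average of enough ordinary backdoor conclusions converges to the true effect. The studies share no records and need not know that their conclusions are biased. When they keep a fixed fraction of many labels, the number of studies needed does not grow with $n$.

Our results concern the fusion of conclusions. If studies instead share full tables with a common coding of the covariates, a connected collection of contexts covering all labels determines the population directly. Our upper bounds also require control over the contexts, so they do not apply when one label is missing from every study. The optimal rates are slow for small $\lambda$. Two quantities remain open: the constant in the exponent when $n<\log^3N$, and the exact logarithmic factor under fixed overlap.

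## Appendix A: Proof of Lemma 4

The weights will be residues of a contour integral, and the errors will be Fourier coefficients of its boundary values. We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). If $\psi$ is smooth and real with $|\psi''|\ge D>0$ on an interval, and $f$ is continuously differentiable there, then

$$\Big|\int e^{\mathrm i\psi}f\Big|\le CD^{-1/2}\Big(\sup|f|+\int|f'|\Big).\tag{8}$$

**Nodes and weights.** In this appendix, $\gamma=\gamma(\alpha)$. Put $h=\alpha/(2-\alpha)$, $y=\arccos h$ and $L=(\log Q)/\pi\ge1$. Then $e^{Ly}=Q^{1/2-\gamma}$, and $1+Lh$ is within constant factors of $M_Q$. Define

$$z(s)=\frac{\cosh s-h}{\cosh s+h},\qquad g(z)=(1+z)(1-z)^2,\qquad s_l=\frac{(l+\frac12)\pi}L.$$

The nodes and weights are

$$z_l=z(s_l),\qquad w_l=(-1)^l\,\frac{\cosh(Ly)}L\,g(z_l)\,\frac{2h\sinh s_l}{\cosh^2s_l-h^2}.$$

Since $z(0)=1-\alpha$, the nodes lie in $(1-\alpha,1)$. We have $|w_l|\le Ce^{Ly}e^{-s_l}/L$, and summing gives the bound on $W$.

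**The errors as Fourier coefficients.** On the strip $|\mathrm{Im}\,s|\le\pi/2$, the function $z(s)$ is analytic and bounded by 1. Its only zeros there are simple zeros at $\pm\mathrm iy$, and

$$\frac{z'(s)}{z(s)}=\frac{2h\sinh s}{\cosh^2s-h^2}.$$

Consider the odd function

$$I_r(s)=z(s)^r\,g(z(s))\,\frac{z'(s)}{z(s)}\,\frac{\cosh(Ly)}{\cos(Ls)}.$$

Its residue at each of $\pm\mathrm iy$ is $\mathbf 1[r=0]$. Its residue at each of $\pm s_l$ is $-w_lz_l^r$.

Integrate around the strip, cut off at $\mathrm{Re}\,s=\pm j\pi/L$, and let the integer $j$ tend to infinity. On the vertical sides $|\cos(Ls)|\ge1$ and $z'/z\to0$, so these sides vanish in the limit. By oddness, the two horizontal sides contribute equally. Therefore

$$e_r=-\frac1{2\pi\mathrm i}\int_{-\infty}^{\infty}I_r(\xi+\mathrm i\pi/2)\,d\xi.$$

On this line, $z=e^{\mathrm i\phi}$ with $\xi=\xi(\phi)=\operatorname{arsinh}(h\cot(\phi/2))$ and $0<\phi<2\pi$. Changing variables gives

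$$e_r=\frac A{2\pi}\int_0^{2\pi}e^{\mathrm ir\phi}J(\phi)\,d\phi,\qquad J(\phi)=\frac{g(e^{\mathrm i\phi})\,e^{\mathrm iL\xi(\phi)}}{1+e^{2\mathrm iL\xi(\phi)}/Q},\tag{9}$$

where $A=2\cosh(Ly)/\sqrt Q\le2Q^{-\gamma}$. With $v=\sin(\phi/2)$, differentiation gives

$$\xi'(\phi)=-H(v),\qquad H(v)=\frac h{2v\sqrt{h^2+(1-h^2)v^2}}.$$

**The sum of the errors.** We have $H(v)\le h/(2v^2)$ and $|g(e^{\mathrm i\phi})|\le8v^2$. So $J$ extends to a periodic Lipschitz function with $|J|\le C$ and $|J'|\le CM_Q$. Parseval's identity gives

$$\sum_{r\ge0}(1+r/M_Q)^2|e_r|^2\le CA^2.$$

Cauchy–Schwarz then gives $\sum_r|e_r|\le CA\sqrt{M_Q}$.

**The largest error.** Replacing the denominator of $J$ by 1 changes (9) by $O(A/Q)$, which is $O(AM_Q^{-1/2})$. What remains has amplitude $g(e^{\mathrm i\phi})$ and phase $r\phi+L\xi(\phi)$.

Since $vH(v)$ is decreasing, $-H'(v)\ge H(v)/v\ge h/2$. Hence

$$|\xi''(\phi)|\ge\frac h4\,|\cos(\phi/2)|\ge\frac{h\,|\phi-\pi|}{4\pi}.$$

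For each $j\ge0$, consider the two intervals on which $\pi2^{-j-1}<|\phi-\pi|<\pi2^{-j}$. On each, the second derivative of the phase is at least $cLh2^{-j}$ in absolute value. The supremum and variation of the amplitude are $O(2^{-j})$, because $g(-1)=0$.

Applying (8) on compact subintervals bounds each integral by $C(Lh)^{-1/2}2^{-j/2}$, uniformly in $r$. Summing over $j$ gives $C(Lh)^{-1/2}$. The whole integral is also at most $C$. Taking the smaller of the two bounds yields $|e_r|\le CAM_Q^{-1/2}$, which completes the proof. ∎
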